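# Padded Tensor Random Projection for Order-Independent Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor random projection (TRP) of Sun, Guo, Tropp and Udell folds a vector into a tensor of order $N$ and applies a Khatri–Rao product of small random matrices. Its worst-case variance is exponential in $N$. We ask how accurate the same map becomes if the coordinates are laid out as well as possible in a larger tensor, with zeros elsewhere. Suppose the factors are random signs, and each side is enlarged by a factor $\lambda$ to length $q$. We prove a sharp threshold at $\lambda=\sqrt{3-2/q}$. Below it, every layout has exponential variance. Above it, the optimal variance per output coordinate has order $g=\log q/\log\lambda$, once $N\ge 2\log_2 g$. With further padding, which we show is nearly necessary, the optimal embedding dimension is $\Theta(g\,\epsilon^{-2}\log(1/\delta))$ for small distortion $\epsilon$ and failure probability $\delta$.

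## 1 Introduction

Random projections compress long vectors, such as word counts over a large lexicon, while preserving their geometry. For very long vectors, storing the projection is itself a burden. Sun, Guo, Tropp and Udell [1] address this by viewing a vector of length $d$ as a tensor of order $N$. Their TRP needs only $kNd^{1/N}$ random numbers to reach dimension $k$.

Raising $N$ saves memory but costs accuracy. A vector of word counts has no preferred tensor shape, however, so we are free to decide where each coordinate goes and to leave some cells empty. How much accuracy can this freedom buy?

We show that it removes the exponential loss. Doubling each side only doubles the storage for the factors, yet it lowers the variance factor from about $3^N$ to $\Theta(\log q)$.

**Johnson–Lindenstrauss property.** A random linear map $f$ is *$(\epsilon,\delta)$-JL* if every unit vector $x$ satisfies
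$$\mathbb P\big(|\|f(x)\|^2-1|\ge\epsilon\big)\le\delta .$$
Dense maps achieve this with $k=O(\epsilon^{-2}\log(1/\delta))$.

For the unpadded TRP with sign factors, Ahle and Knudsen [2] prove that
$$k=O\big(3^N\epsilon^{-2}\log(1/\delta)+\epsilon^{-1}(C\log(1/\delta))^N\big)$$
suffices. They also show that exponential dependence on $N$ is necessary, and that the bound is tight for fixed $N$. See [3] for subspace embeddings. That literature treats inputs that are already tensors, so the layout is fixed. It avoids the exponential loss by changing to tree or train formats [2, 4, 5].

A row of a sign TRP is a simple tabulation hash function, and lengthening the keys is a known way to make such functions independent [6, 7, 8]. Those constructions lengthen keys by a substantial factor, which is six in [8]. Our regime includes keys lengthened by a factor $1+o(1)$, where even 4-wise independence is impossible (Lemma B.1). Mixed tabulation [9] adds a single character, but draws it anew with each hash function. Its moment bounds contain a factor $(CN)^N$.

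The closest results are the selection theorems of Bourgain [10] and Talagrand [11], which bound the $\Lambda(p)$ constant of a random subset of an orthonormal system. A recent greedy proof of Bourgain's theorem appears in [12]. Applied to our problem, Talagrand's theorem already gives an order-independent variance bound above the threshold. As we read its quantitative form, the bound is $O(g^2)$. We obtain the correct order $g$, the sub-Gaussian tails needed for the JL property, and matching lower bounds for all layouts. We know of no earlier work that optimizes the layout of a TRP.

Our proofs borrow Maurey's sampling method, entropy-based approximation of Fourier coefficients from Lee [13], and multiscale counting in the spirit of Haviv and Regev [14]. We also use Erdős's box argument [15] and Rudin's count of representations [16].

### 1.1 Notation

Throughout, $q,N\ge2$, $\mathcal G=[q]^N$, $D=q^N$ and $\gamma=3-2/q$. Elements of $\mathcal G$ are *cells*, and a *box* is a product $L_1\times\dots\times L_N\subseteq\mathcal G$. The symbol $\odot$ is the column-wise Kronecker product. For a random variable, $\|W\|_p=(\mathbb E|W|^p)^{1/p}$.

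We fix $\beta\in(0,1)$ and take $\epsilon,\delta\in(0,1/2]$. Constants $C$ are absolute, constants $C_\beta$ depend only on $\beta$, and both may change between occurrences.

## 2 Padded Tensor Random Projection

A *layout* is an injection $[d]\to\mathcal G$, with image $E$. It identifies $x\in\mathbb R^d$ with a tensor that vanishes off $E$. The *padded TRP* is
$$f_E(x)=k^{-1/2}(\mathbf A_1\odot\cdots\odot\mathbf A_N)^\top x,$$
where the $\mathbf A_n\in\{\pm1\}^{q\times k}$ have independent uniform entries. Define
$$\lambda=\frac{q}{d^{1/N}},\qquad \rho=\frac dD=\lambda^{-N},\qquad g=\frac{\log q}{\log\lambda}.$$
The factors take $\lambda$ times their unpadded storage, and $1/g$ is the fraction of address bits that are redundant. The empty cells are never visited: given its address, each nonzero coordinate still costs $O(kN)$ operations.

Signs are the natural choice here. If the entries have variance one and fourth moment $\Delta>1$, a coordinate vector has variance $(\Delta^N-1)/k$ under every layout.

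**Choice of layout.** A *random layout* is any random $E$ of size $d$ such that
$$\mathbb P(S\subseteq E)\le\rho^{|S|}\quad\text{for all }S\subseteq\mathcal G. \tag{2.1}$$
A uniformly random injection is one example.

For a layout with a short description, let $q$ and $\lambda$ be powers of two. Identify $[d]$ with $[q/\lambda]^N$ and $[q]$ with $[q/\lambda]\times[\lambda]$. A function $h:[d]\to[\lambda]^N$ gives the *hashed layout*
$$i\mapsto\big((i_1,h_1(i)),\dots,(i_N,h_N(i))\big).$$
If $h$ is $t$-wise independent and uniform, then (2.1) holds for $|S|\le t$. A polynomial over $\mathbb F_D$ describes such an $h$ in $t\log_2D$ bits.

## 3 Main Theory

We first treat the variance, then concentration, and finally hashed layouts. Let $a_1,\dots,a_N$ be independent sign vectors, and put
$$w_r=\prod_n a_n(r_n),\qquad Y_x=\sum_r x_rw_r,\qquad \kappa(E)=\max\{\mathbb EY_x^4:\ x\in\mathbb R^E,\ \|x\|=1\}.$$

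**Lemma 3.1.** *For every layout, $\mathbb E\|f_E(x)\|^2=\|x\|^2$ and*
$$\max_{\|x\|=1}\operatorname{Var}\|f_E(x)\|^2=\frac{\kappa(E)-1}{k},\qquad \kappa(E)\le\kappa(\mathcal G)=\gamma^N .$$

This calculation is standard; compare [2]. It differs from Lemma 3.2 of [1], which would give variance at most $2/k$ for signs. That formula omits quadruples of distinct cells with $w_rw_{r'}w_{r''}w_{r'''}\equiv1$. For example, the constant unit vector with $q=N=2$ has variance $3/k$.

Using $T$ replicates, as in [1], gives worst-case variance $(2+(\kappa-3)/T)/k$. Without padding, $T$ must therefore be exponential in $N$.

From now on, $2\le d\le D/2$.

**Theorem 3.2 (Variance).**

*(a) Every layout satisfies*
$$\kappa(E)\ge\max\Big\{(\gamma/\lambda^2)^N,\ \tfrac18\min(g,2^{N/2})\Big\}.$$

*(b) Suppose that $\lambda^{1-\beta}\ge\sqrt\gamma$ and $g\le2^{N/2}$, or else that $\lambda^{1-\beta}\ge3$. Then a random layout satisfies $\kappa(E)\le C_\beta\, g$ with probability at least $1-1/D$.*

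The threshold is thus $\lambda=\sqrt\gamma$ for every side length $q$. Above it, random layouts are optimal up to a constant whenever $N\ge2\log_2g$.

**Theorem 3.3 (Concentration).** *Suppose that*
$$\lambda^{1-\beta}\ge3\Big(1+\frac{2\log(8k/\delta)}N\Big) \tag{3.1}$$
*and*
$$k\ge C_\beta\,g\,(1+\epsilon\log g)\,\epsilon^{-2}\log(1/\delta). \tag{3.2}$$
*With probability at least $1-1/D$, a random layout $E$ has the property that $f_E$ is $(\epsilon,\delta)$-JL.*

In both theorems, one fixed layout serves all inputs. The next result shows that neither hypothesis can be weakened much.

**Theorem 3.4 (Lower bounds).** *Let $E$ be any layout for which $f_E$ is $(\epsilon,\delta)$-JL, where $\delta<e^{-27}$. Then*
$$k\ge\tfrac1{72}\min(g,2^{N/2})\,\epsilon^{-2}\log(1/\delta).$$
*Moreover, $k\ge\frac12(\ell/\lambda)^N$ for every positive integer $\ell\le q$ with $N\ell<\log_2(1/\delta)$.*

Under (3.1), the optimal dimension is therefore $\Theta(g\epsilon^{-2}\log(1/\delta))$ when $g\le2^{N/2}$ and $\epsilon\log g\le1$. The second bound shows that $\lambda$ must be at least of order $\min\{q,\log(1/\delta)/N\}$ to avoid exponential $k$.

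A general layout must be stored as a table. The final theorem gives two ways to avoid this.

**Theorem 3.5 (Hashed layouts).** *Let $m=2\lceil\log(1/\delta)\rceil$, and suppose $\lambda^{1-\beta}\ge8\log(8k/\delta)$.*

*(a) If $h$ is $2m$-wise independent, $\delta\ge1/D$, and (3.2) holds, then $f_E$ is $(\epsilon,\delta)$-JL over the joint draw of $h$ and the factors.*

*(b) Replace the signs by uniform $(m+1)$-th roots of unity, and let $h$ be $\lceil2gm/\beta\rceil$-wise independent. Suppose $k\ge C_\beta\,g\,\epsilon^{-2}\log(1/\delta)$. With probability at least $1-1/D$ over $h$, the map $f_E$ into $\mathbb C^k$ is $(\epsilon,\delta)$-JL.*

In both cases the hash takes at most $kN\log_2q$ bits, which is less than the factors.

## 4 Examples

The following examples come from the theorems. We have not run numerical experiments, and our constants are not optimized.

**One extra bit per mode.** Take $\lambda=2$ and $\beta=1/5$, so that $\lambda^{1-\beta}>\sqrt3$. If $N\ge2\log_2\log_2q$, the optimal worst-case variance is $\Theta(\log q)/k$. Spending the same storage on two replicates leaves it exponential in $N$.

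**Slightly longer addresses.** Fix $\eta\in(0,1)$ and take $q=d^{1/((1-\eta)N)}$, so that $g=1/\eta$. Then $k=O_\eta(\epsilon^{-2}\log(1/\delta))$ suffices at every order, provided $q^{\eta/2}\ge3+3\log(8k/\delta)$. Both $3^N$ and $\log^N(1/\delta)$ disappear.

**Logarithmic order.** Take $q=32$, $\beta=1/5$ and $N=\lceil\max\{\log_2d,\log(8k/\delta)\}\rceil$. Then $\lambda\ge16$, so (3.1) holds. With a suitable fixed layout, the TRP matches the dimension of a dense map up to a constant, using $O(\log(dk/\delta))$ random bits per output coordinate.

## 5 Conclusion

For vectors with no given tensor structure, the exponential loss of the sign TRP comes from filling the tensor too densely. We found the amount of padding that removes this loss, and the order of the variance that remains.

The factor $1+\epsilon\log g$ in (3.2) may be unnecessary. We also do not know whether one fixed layout with a short description satisfies Theorem 3.3 for signs. Theorem 3.5 either keeps the hash random or uses complex entries. Finally, our layouts do not preserve fast multiplication with Kronecker product inputs.

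## Appendix A. Proof for Main Theorems

### Notations for Technical Proofs

Identify a cell $r$ with the indicator of $\{(n,r_n):n\in[N]\}$ in $\mathbb F_2^{Nq}$. Sums of cells and the convolution $*$ refer to this group. A product of the $w_r$ has mean one if the cells sum to zero, and mean zero otherwise. For a law $\nu$ on the signs, write $\hat\nu(r)=\mathbb E_\nu w_r$. Set
$$\sigma=\beta N\log\lambda=\frac{\beta\log D}{g},\qquad \zeta=e^\sigma\rho=\lambda^{-(1-\beta)N}.$$

The upper bounds for signs rest on one fact: a random layout has few cells in any small set with a short description. We need two families of such sets, called *templates*.

**Type 1, with parameters $\ell\ge1$ and $t\ge0$.** Choose a nonempty box with sides at most $\ell$, three lists of cells of total length $t$, and a threshold $\theta>0$. The template consists of the cells of the box that have at least $\theta$ representations as a sum of one entry from each list. Its *cost* is
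$$c=5\big(\ell\log D+Nt\log\min(q,\ell+t)\big).$$
Permuting the symbols outside a side of the box does not change the template. Given the box, we may therefore restrict each symbol in the lists to $\min(q,\ell+t)$ values. Including the list lengths and the threshold, there are at most $D^\ell\min(q,\ell+t)^{Nt}(t+1)^5$ such templates.

**Type 2, with parameters $j\ge1$ and $t\ge0$.** Choose a law $\nu$ with density proportional to $\exp(\sum_{i\le t}\pm2^{-j_i}w_{s_i})$, where $s_i\in\mathcal G$ and $1\le j_1\le\dots\le j_t\le j$. The template is $\{r\in\mathcal G:|\hat\nu(r)|>2^{1-j}\}$, and its cost is $c=5(t+j)\log D$. There are at most $(2D)^t2^{t+j}\le D^{2(t+j)}$ such templates.

Since $D\ge4$ and $N\ge 2$, these counts give $\sum e^{-c(B)}\le1$, summed over both types and all parameters.

**Lemma A.1.** *For a random layout there is $\xi=\xi(E)\ge0$, with $\mathbb P(\xi>y)\le D^{-y}$ for $y\ge0$, such that every template satisfies*
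$$\sigma|E\cap B|\le c(B)+\xi\log D+\zeta|B|. \tag{A.1}$$

*Proof.* By (2.1),
$$\mathbb Ee^{\sigma|E\cap B|}=\sum_{S\subseteq B}(e^\sigma-1)^{|S|}\,\mathbb P(S\subseteq E)\le e^{\zeta|B|}.$$
Let $\xi$ be the least nonnegative number for which (A.1) holds. Markov's inequality and a union bound give $\mathbb P(\xi>y)\le D^{-y}\sum e^{-c(B)}$. ∎

### Proof for Lemma 3.1

The $w_r$ are orthonormal, and $\|f_E(x)\|^2$ is the mean of $k$ independent copies of $Y_x^2$. This gives the mean and the variance.

For one mode,
$$\mathbb E\langle a,y\rangle^4=3\|y\|_2^4-2\|y\|_4^4\le\gamma\|y\|_2^4.$$
Write $Y_x=\sum_va_N(v)Y_v$, where each $Y_v$ involves only the other modes. Then
$$\mathbb EY_x^4\le\gamma\,\mathbb E\Big(\sum_vY_v^2\Big)^2\le\gamma\Big(\sum_v\|Y_v\|_4^2\Big)^2.$$
Induction gives $\kappa(\mathcal G)\le\gamma^N$. The constant vector attains equality. ∎

### Proof for Theorem 3.2

**Part (a).** Permuting the symbols within each mode preserves $\|Y_x\|_4$. The average of $\mathbf 1_E$ under these permutations is $\rho\mathbf 1_{\mathcal G}$. By the triangle inequality, $\mathbb EY_{\mathbf 1_E}^4\ge\rho^4D^2\gamma^N$. Dividing by $d^2$ gives the first bound. The vector in Lemma B.1 has fourth moment $M$, which gives the second.

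**Part (b).** We prove that (A.1) implies
$$\kappa:=\kappa(E)\le C_\beta\,g(1+\xi). \tag{A.2}$$
This suffices, because $\xi\le1$ with probability at least $1-1/D$.

We will choose constants $K\ge1$ and $N_0$ depending only on $\beta$. Since $\kappa\le3^N$, we may assume $g\le3^N$ and $N\ge N_0$. Either hypothesis then gives
$$\zeta\max(\gamma^{N/2},g)\le1,\qquad\log\lambda\ge1/3. \tag{A.3}$$
Put $G=Kg$, and suppose for a contradiction that $\kappa\ge448\,G(1+\xi)$.

*Step 1: many cells have a large threefold convolution.* Let $x$ be a unit maximizer. We may take $x\ge0$, because $\mathbb EY_x^4$ is a polynomial with nonnegative coefficients. Put $z=x*x*x$, so that $z(r)=\mathbb E[Y_x^3w_r]$. The Lagrange condition gives $z=\kappa x$ on $E$. Also,
$$\|x*x\|_\infty\le1,\qquad\|x*x\|_2^2=\kappa,\qquad\sum_{r\in\mathcal G}z(r)^2\le\gamma^{N/2}\kappa^{3/2}. \tag{A.4}$$
The last bound follows from Hölder's inequality, which gives $\mathbb E[Y_x^3Y_y]\le\kappa^{3/4}\gamma^{N/4}$ for unit $y\in\mathbb R^{\mathcal G}$.

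For $\tau\in\{1/2,1/4,\dots\}$, define
$$x_\tau=x\mathbf 1_{\{x>\tau\}},\qquad z_\tau=x_\tau*x_\tau*x_\tau\le z,\qquad\alpha_\tau=\tau\|x_\tau\|_1 .$$
Then $\alpha_\tau\le1$ and $\sum_\tau\alpha_\tau\le2$. Let
$$S_\tau=\{r:\tau<x_r\le2\tau\},\qquad H_\tau=\{r\in S_\tau:z_\tau(r)\ge\kappa\tau/8\}.$$
Charge each quadruple in the expansion of $\mathbb EY_x^4$ to a member with the smallest value of $x$. This gives
$$\kappa\le4\sum_\tau\sum_{r\in S_\tau}x_rz_\tau(r)\le\frac\kappa2+4\kappa\sum_\tau\sum_{r\in H_\tau}x_r^2 .$$
Hence
$$\sum_\tau\tau^2|H_\tau|\ge1/32. \tag{A.5}$$
From here on, we keep only those $\tau$ with $H_\tau\ne\emptyset$.

*Step 2: each $H_\tau$ lies in a small box.* If three cells sum to $r$, then in each mode one of them agrees with $r$. By (A.4), for every $n$,
$$z_\tau(r)\le3\sum_{s:\,s_n=r_n}x_\tau(s).$$
Thus $H_\tau$ lies in the box $Q_\tau$ whose $n$th side is $\{v:\sum_{s_n=v}x_\tau(s)\ge\kappa\tau/24\}$. These sides have size at most $\ell_\tau=\lfloor24\alpha_\tau/(\kappa\tau^2)\rfloor$. In particular $\ell_\tau\ge1$, so
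$$\sum_\tau\tau^2\le\sum_\tau\tau^2\ell_\tau\le48/\kappa,\qquad\tau\le G^{-1/2}. \tag{A.6}$$

*Step 3: a sample locates $H_\tau$ within the box.* Fix $\tau$ and put $b=\min(1,G\tau)$. Draw three independent lists. Each contains every cell $s$ an independent Poisson number of times, with mean $x_\tau(s)/b$. For the rest of this proof, expectations refer to these lists.

Let $Z(r)$ be $b^3$ times the number of triples, one entry from each list, that sum to $r$. Then $\mathbb EZ=z_\tau$. Each multiplicity, scaled by $b$, has mean $x_\tau(s)$ and variance $bx_\tau(s)$. Expanding the second moment gives
$$\operatorname{Var}Z=3b\,x_\tau*(x_\tau*x_\tau)^2+3b^2\,x_\tau*x_\tau*x_\tau^2+b^3z_\tau,$$
where squares are pointwise. Using (A.4), $b\|x_\tau\|_1\le G\alpha_\tau$ and $G\le\kappa$, we obtain
$$\operatorname{Var}Z(r)\le7bz_\tau(r),\qquad\sum_r\operatorname{Var}Z(r)\le7G\kappa^2\alpha_\tau. \tag{A.7}$$

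The set $B_\tau=\{r\in Q_\tau:Z(r)\ge\kappa\tau/16\}$ is a template of type 1. For $r\in H_\tau$, Chebyshev's inequality gives
$$\mathbb P(r\notin B_\tau)\le\frac{28b}{z_\tau(r)}\le\frac{224G}\kappa\le\frac12 .$$
Therefore
$$|H_\tau|\le2\,\mathbb E|E\cap B_\tau|. \tag{A.8}$$

*Step 4: the template has small size and cost.* A cell of $B_\tau$ satisfies either $z(r)\ge\kappa\tau/32$ or $Z(r)-z_\tau(r)\ge\kappa\tau/32$. For the first alternative, sum a geometric series in $\tau$ and use (A.4). For the second, use Chebyshev's inequality and (A.7). Together these give
$$\sum_\tau\tau^2\,\mathbb E|B_\tau|\le\frac C{\kappa^2}\sum_{r\in\mathcal G}z(r)^2+CG\le C(\gamma^{N/2}+G). \tag{A.9}$$

The total list length $t$ is Poisson with mean $3\alpha_\tau/(b\tau)$, and
$$\frac{c(B_\tau)}\sigma=\frac5\beta\,(g\ell_\tau+R_\tau),\qquad R_\tau=\frac{t\log\min(q,\ell_\tau+t)}{\log\lambda}.$$
If $\tau\le1/G$, then $\tau^2\mathbb ER_\tau\le\tau^2g\,\mathbb Et=3\alpha_\tau/K$.

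If $\tau>1/G$, then $b=1$, $\mathbb Et\le3G$ and $\ell_\tau\le G$. The Poisson identity $\mathbb E[tF(t)]=\mathbb Et\cdot\mathbb EF(t+1)$ and Jensen's inequality give $\mathbb E[t\log(\ell_\tau+t)]\le\mathbb Et\cdot\log(5G)$. By (A.3) and (A.6),
$$\tau^2\,\mathbb ER_\tau\le9\alpha_\tau\log(5G)/\sqrt G.$$

Now apply (A.1) to $B_\tau$, take expectations, and sum with weights $\tau^2$. By (A.6), the terms containing $g\ell_\tau$ and $\xi$ contribute at most $C/(\beta K)$. By (A.3) and (A.9), the size term contributes at most $CK/(\beta N)$. With (A.5) and (A.8), we conclude that
$$\frac1{32}\le\frac C\beta\Big(\frac1K+\frac{\log(5G)}{\sqrt G}+\frac KN\Big).$$
Since $G\ge K$, this is false if we choose first $K$ and then $N_0$ large enough. This proves (A.2). ∎

### Proof for Theorem 3.3

We first bound the tail of a single output coordinate.

**Lemma A.2.** *Suppose that $\lambda\ge3$ and (A.1) holds. For every unit $x\in\mathbb R^E$, $u\ge0$ and $p\ge2$,*
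$$\mathbb P\Big(Y_x^2>C_\beta\big[g(u+1+\xi)+\zeta(p-1)^Ne^{2u/p}\big]\Big)\le2e^{-u}.$$

*Proof.* Let $y>0$ satisfy $\mathbb P(Y_x>y)\ge e^{-u}$, and let $\mu$ be the law of the signs conditioned on this event. Then $y<\mathbb E_\mu Y_x$, so
$$y^2<\sum_{r\in E}\hat\mu(r)^2. \tag{A.10}$$
Bonami's inequality [17] states that $\|P\|_p\le(p-1)^{N/2}\|P\|_2$ for polynomials of degree $N$ in independent signs. By Hölder's inequality and duality, it gives
$$\sum_{r\in\mathcal G}\hat\mu(r)^2\le(p-1)^Ne^{2u/p}. \tag{A.11}$$

We approximate $\mu$ in stages $j=1,2,\dots$, starting from the uniform law $\nu$. Initially $\mathrm{KL}(\mu\|\nu)\le u$. In stage $j$, as long as some cell has $|\hat\mu(r)-\hat\nu(r)|>2^{-j}$, multiply $\nu$ by $\exp(\pm2^{-j}w_r)$ and normalize. The sign is that of $\hat\mu(r)-\hat\nu(r)$. By Hoeffding's lemma, the change in $\mathrm{KL}(\mu\|\nu)$ is at most
$$-2^{-j}|\hat\mu(r)-\hat\nu(r)|+4^{-j}/2\le-4^{-j}/2 .$$
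Every stage therefore ends. If $t_j$ is the total number of updates in stages $1,\dots,j$, then $\sum_j4^{-j}t_j\le8u/3$.

At the end of stage $j$, let $B_j=\{r:|\hat\nu(r)|>2^{1-j}\}$. This is a template of type 2 with parameters $j,t_j$, and
$$\{|\hat\mu|>3\cdot2^{-j}\}\subseteq B_j\subseteq\{|\hat\mu|>2^{-j}\}.$$
The two inclusions give
$$\sum_{r\in E}\hat\mu(r)^2\le36\sum_j4^{-j}|E\cap B_j|,\qquad\sum_j4^{-j}|B_j|\le\frac43\sum_{r\in\mathcal G}\hat\mu(r)^2 .$$
Insert (A.1), and use (A.10), (A.11) and $\sigma\ge\beta$. We find that $y^2$ is less than the stated threshold. The same argument applies to $-x$. ∎

To prove the theorem, fix a layout with $\xi\le1$ and a unit vector $x$. Put $u_0=\log(8k/\delta)$ and $p=2+2u_0/N$. For $u\le u_0$, condition (3.1) gives $\zeta(p-1)^Ne^{2u/p}\le1$. Hence, for some $A_0=C_\beta g$,
$$\mathbb P\big(Y_x^2>A_0(u+1)\big)\le2e^{-u}\qquad(0\le u\le u_0).$$

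The variable $W=\min\{Y_x^2,A_0(u_0+1)\}$ satisfies this bound for all $u\ge0$. Thus $\|W\|_j\le C_\beta gj$ for all $j\ge1$. Moreover, $\mathbb EW\le1$, and $\mathbb EW^2\le C_\beta g$ by (A.2). With $m=2\lceil\log(1/\delta)\rceil$, Lemma B.2 and (3.2) give
$$\Big\|\frac1k\sum_i(W_i-\mathbb EW)\Big\|_m\le C_\beta\Big(\sqrt{\frac{gm}k}+\frac{gm\log(2g)}k\Big)\le\frac\epsilon{2e}. \tag{A.12}$$
By Markov's inequality, the mean of the $W_i$ reaches $1+\epsilon$ with probability at most $\delta/4$. The probability that any of the $k$ coordinates is truncated is at most $2ke^{-u_0}=\delta/4$.

For the lower tail, use $\mathbb Ee^{-\theta Y_x^2}\le\exp(-\theta+\theta^2\kappa/2)$ with $\theta=\epsilon/\kappa$. This gives
$$\mathbb P(\|f_E(x)\|^2\le1-\epsilon)\le e^{-k\epsilon^2/(2\kappa)}\le\delta/4. \qquad∎$$

### Proof for Theorem 3.4

For the vector in Lemma B.1, $\|f_E(x)\|^2=MX/k$, where $X$ is binomial with parameters $k$ and $1/M$. We use the reverse Chernoff bound of [18]: if $M\ge2$, $0<\epsilon'\le1/2$ and $\epsilon'^2k/M\ge3$, then
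$$\mathbb P\big(X\le(1-\epsilon')k/M\big)\ge e^{-9\epsilon'^2k/M}.$$

If $k/M<12$, then $\mathbb P(X=0)\ge e^{-2k/M}>\delta$, which is impossible. If $k/M\ge12$ and $\epsilon^2k/M<3$, then taking $\epsilon'=\sqrt{3M/k}$ gives failure probability at least $e^{-27}$, which is also impossible. So the bound applies with $\epsilon'=\epsilon$, and $9\epsilon^2k/M\ge\log(1/\delta)$. This is the first claim.

By averaging, some box with all sides of size $\ell$ contains at least $\rho\ell^N=(\ell/\lambda)^N$ cells of $E$. Let $x$ be their normalized indicator. With probability $2^{-N\ell}>\delta$, the first column of every factor equals $+1$ on the corresponding side. On that event, $\|f_E(x)\|^2\ge(\ell/\lambda)^N/k$. The latter quantity must therefore be less than $1+\epsilon$. ∎

### Proof for Theorem 3.5

**Part (a).** Each term in the expansion of $(\|f_E(x)\|^2-1)^m$ involves at most $2m$ values of $h$. To bound its expectation, we may therefore take $h$ fully random, so that Lemma A.1 applies.

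Condition on $h$ and put $u_0=\log(8k/\delta)$. Apply Lemma A.2 with $p=8u_0$, noting that $\zeta p^N\le1$. For all $u\ge0$,
$$\mathbb P\Big(Y_x^2>C_\beta\big[g(u+1+\xi)+e^{u/(4u_0)}\big]\Big)\le2e^{-u}.$$
Let $W=Y_x^2/(1+\xi)$. Integrating this tail and using (A.2), we get $A=C_\beta g$ such that $\mathbb EW^2\le A$ and $\|W\|_j\le Aj$ for $1\le j\le2u_0$.

Condition (3.2) ensures $A\le k$, and hence $m+2\log A\le2u_0$. By Lemma B.2, the conditional $L_m$ norm of $\|f_E(x)\|^2-1$ is at most $1+\xi$ times the middle expression of (A.12). Since $\delta\ge1/D$, we have $\|\xi\|_m\le m/\log D\le4$. The unconditional norm is thus at most $\epsilon/e$, and Markov's inequality finishes the proof.

**Part (b).** Put $A=2g/\beta$. For $2\le\ell\le m$, there are at most $D^\ell$ nonempty boxes with sides at most $\ell$. Since $\ell\le\lambda^{1-\beta}$, each contains at least $t=\lceil A\ell\rceil$ cells of $E$ with probability at most
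$$(\ell^N\rho)^t\le e^{-\sigma t}\le D^{-2\ell}.$$
With probability at least $1-1/D$, every such box therefore contains at most $A\ell$ cells of $E$, simultaneously for all these $\ell$. Fix such an $h$.

For $j\le m$, expand $Y_x^j$ in monomials of the variables $a_n(v)$. Distinct monomials are orthonormal, because all exponents are at most $m$.

We count the ordered $j$-tuples in $E$ that produce a given monomial. The monomial determines a box with sides at most $j$, so the first cell has at most $Aj$ choices. After dividing it out, the second cell has at most $A(j-1)$ choices, and so on. The last cell is determined. There are thus at most $j!A^{j-1}$ tuples. Applying Cauchy–Schwarz to each coefficient gives
$$\mathbb E|Y_x|^{2j}\le j!\,A^{j-1}\qquad(\|x\|=1).$$
Since $\mathbb E|Y_x|^2=1$, Lemma B.2(i) with $v=b=A$ and Markov's inequality prove the claim. ∎

## Appendix B. Technical Lemmas

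**Lemma B.1.** *Every layout with $2\le d\le D/2$ contains a set of*
$$M=2^j\ge\max\{2,\tfrac18\min(g,2^{N/2})\}$$
*cells of the form $\{u_0,v_0\}\times\dots\times\{u_{j-1},v_{j-1}\}\times\{y\}$, whose factors are strings on disjoint blocks of modes. For its normalized indicator $x$, the variable $Y_x^2$ equals $M$ with probability $1/M$ and is zero otherwise.*

*Proof.* If $g<8$, take any two cells. Otherwise let $j=\lfloor\log_2\min(g/4,2^{N/2})\rfloor$. Use consecutive blocks of sizes $b_i=\lceil2^i\log_q(2/\rho)\rceil$ for $0\le i<j$. They fit, because $\rho\le1/2$ gives $\log_q(2/\rho)\le2N/g$, and so
$$\sum_ib_i\le j+2^{j+1}N/g\le N.$$

Suppose that $i$ pairs have been chosen. Let $\rho_i$ be the density of the strings on the remaining modes that complete all $2^i$ prefixes to cells of $E$. We maintain $\rho_i\ge2(\rho/2)^{2^i}$, which holds for $i=0$.

The next block has $Q=q^{b_i}\ge2/\rho_i$ strings. A uniformly random suffix beyond this block has on average $\rho_iQ$ admissible extensions into it. By convexity, it has on average at least $\rho_iQ(\rho_iQ-1)\ge\rho_i^2Q^2/2$ ordered pairs of distinct extensions. Some pair $u_i\ne v_i$ therefore gives $\rho_{i+1}\ge\rho_i^2/2$. Finally $\rho_j>0$, which supplies $y$.

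Up to sign, $Y_x=\prod_i(w_{u_i}+w_{v_i})/\sqrt2$, where $w_u$ is the product of the signs along the string $u$. The squared factors are independent and uniform on $\{0,2\}$. ∎

The last lemma is a form of Bernstein's inequality that uses finitely many moments.

**Lemma B.2.** *Let $m\ge2$ be even, and let $W_1,\dots,W_k$ be independent copies of $W\ge0$.*

*(i) If $\mathbb EW^j\le j!\,vb^{j-2}$ for $2\le j\le m$, then*
$$\Big\|\frac1k\sum_i(W_i-\mathbb EW)\Big\|_m\le C\Big(\sqrt{\frac{vm}k}+\frac{bm}k\Big).$$

*(ii) Suppose that $A\ge2$, $\mathbb EW^2\le A$, and $\|W\|_j\le Aj$ for all real $1\le j\le m+2\log A$. Then (i) applies with $v=CA$ and $b=CA\log A$.*

*Proof.* (i) The centered variable $V=W-\mathbb EW$ satisfies $\mathbb E|V|^j\le2\mathbb EW^j$. For $0<\theta\le1/(2b)$, the multinomial expansion gives
$$\mathbb E\Big(\sum_iV_i\Big)^m\le\frac{m!}{\theta^m}\Big(1+\sum_{j=2}^m\frac{\theta^j\mathbb E|V|^j}{j!}\Big)^k\le\Big(\frac m\theta\Big)^me^{4kv\theta^2}.$$
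Take $\theta=\min\{\sqrt{m/(kv)},1/(2b)\}$.

(ii) Put $L=2\log A$ and $y=eA(j+L)$. Splitting at $y$ gives
$$\mathbb EW^j\le y^{j-2}\mathbb EW^2+y^{-L}\mathbb EW^{j+L}\le y^{j-2}\big(A+(j+L)^2\big).$$
The claim follows from $j+L\le Cj\log A$, $\log^2A\le CA$ and $j^j\le e^jj!$. ∎
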